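# Sharp Performance Bounds for Neural Network Estimators: Optimal Fault Detection with Imaginary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a detector built on an autoregressive neural network can be tuned as accurately, and made as sensitive, as the chi-squared detector of a linear model. Our detector evaluates the network and its Jacobian once, at the measurements plus artificial imaginary noise. For analytic activations such as tanh, its false alarm rate and its whole detection curve are chi-squared up to an error $O(\sigma\log(1/\sigma))$, where $\sigma$ is the sensor noise level. This curve is asymptotically optimal. The result holds for every network of bounded gain with up to $\exp(c/\sigma^2)$ neurons, at any depth and window length, and this size is sharp up to the constant $c$. For ELU networks the exact size threshold is $\sigma^{-2}\log^2(1/\sigma)$. For ReLU networks with $m$ neurons, faults of order $\sigma\sqrt{m/\log m}$ can be invisible to every detector.

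## I. Introduction

A model-based detector compares a measurement with its prediction. For a linear model with Gaussian noise, the normalized residual has a chi-squared law. The operator can then prescribe the false alarm rate and compute the detection probability of any fault [1]. When the predictor is a neural network driven by noisy measurements, the residual law depends on the unknown operating point. Chi-squared thresholds are still used with learned predictors, but Gaussianity of the residual is then an assumption [2].

Hashemi, Fazlyab and Ruths [3] obtained a guarantee without that assumption. Building on [4], they propagate one $\bar p$-confidence ellipsoid for each of $N+1$ measurements through a ReLU network, and bound the false alarm rate by $1-\bar p^{N+2}$. In their examples the bounds are 14.26% and 22.62%, while the observed rates are 0.7% and zero. They identify the distribution of normal behavior as the missing information. Set propagation also loses sensitivity, since its prediction set can be $\sqrt N$ times wider than the fluctuations of the prediction.

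The underlying problem is inference on $f(\theta)$ from one noisy copy of $\theta\in\mathbb R^n$. Chi-squared limits are available in fixed dimension [5], and curvature bounds give conservative finite-sample tests [6]. For smooth functionals in growing dimension, the theory begun in [7] corrects the bias by higher-order expansions. Over Hölder classes of order $\beta$ the minimax squared error is $\min\{1,\max(\sigma^2,(\sigma^2n)^\beta)\}$ up to constants [8]. A recent general result for analytic functionals reaches $n=o(\sigma^{-2}/\log^2(1/\sigma))$ in our notation [9]. Larger dimensions are understood for special functionals, notably additive ones [10]–[12].

We show that deep networks allow optimal inference far beyond $n=\sigma^{-2}$, and that the activation sets the limit. Theorem 1 gives the alarm probabilities of a new detector with explicit error bounds, and Proposition 1 shows that they are optimal. Theorems 3 and 4 give the following thresholds for networks of bounded gain with $m\to\infty$ neurons, as $\sigma\to0$.

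| Activation | Chi-squared performance |
|---|---|
| tanh | attainable if $\sigma^2\log m\le c$; impossible if $\liminf\sigma^2\log m>\pi^2$ |
| ELU | attainable if and only if $m=o(\sigma^{-2}\log^2(1/\sigma))$ |
| ReLU | impossible; faults of order $\sigma\sqrt{m/\log m}$ can be invisible |

The Appendix extends the tuning result to non-Gaussian noise.

Cancelling Gaussian measurement error with imaginary noise is an idea of Stefanski and coauthors [13]–[15]. Their unbiasedness identity needs an entire function of controlled growth, and so does not cover tanh networks. What is new here is a stopping argument that controls all neurons at once, together with a second-order expansion whose error does not grow with the dimension. The lower bounds adapt the two-prior method of [10], [11].

## II. Background

Consider a deterministic discrete-time system with unknown dynamics and measurements $y_k=y_k^*+v_k\in\mathbb R^p$. The noise is independent over time and Gaussian with known positive definite covariance. After a linear change of sensor coordinates, $v_k\sim\mathcal N(0,\sigma^2I)$.

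Fix a time $k$ and let $n=p(N+1)$. Stack $y_{k-N},\dots,y_k$ into $\mathcal Y\in\mathbb R^n$, their ideal values into $\theta$, and their noises into $\mathcal V$. Given a trained network $f:\mathbb R^n\to\mathbb R^p$, the next measurement $y=y_{k+1}$ satisfies

$$\mathcal Y=\theta+\mathcal V,\qquad y=f(\theta)+\delta+v.\tag{1}$$

We call $\delta=y_{k+1}^*-f(\theta)$ the *fault*. As in [3], normal operation means $\delta=0$. Model error, if present, is part of $\delta$.

A *detector* is a possibly randomized alarm rule based on $(\mathcal Y,y)$, which may use $f$ and $\sigma$. Its alarm probability is $P(\theta,\delta)$ and its *false alarm rate* is $\sup_\theta P(\theta,0)$. Every $\theta$ is allowed, because the window may itself be the state of the unknown system.

We write a network with $m$ neurons as

$$s=Az+Bx+b,\qquad z=\psi(s),\qquad f(x)=Cz+Dx+d,\tag{2}$$

where $A$ is strictly lower triangular and $\psi$ acts entrywise. This covers layered, residual and unrolled recurrent networks. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

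For a complex diagonal matrix $\Lambda$, let $G(\Lambda)$ be the linear map $(x,w)\mapsto(s,f)$ defined by

$$s=Az+Bx,\qquad z=\Lambda s+w,\qquad f=Cz+Dx.\tag{3}$$

Subscripts select blocks. For example, $G_{sx}$ maps $x$ to $s$, and $G_{\cdot w}$ maps $w$ to $(s,f)$. The network has *gain at most* $\kappa$ if $\|G(\Lambda)\|\le\kappa$ for all real $0\preceq\Lambda\preceq I$. When the slopes of $\psi$ lie in $[0,1]$, such a network is $\kappa$-Lipschitz.

Writing $\Lambda's+w=\Lambda s+[w+(\Lambda'-\Lambda)s]$ gives

$$G(\Lambda')-G(\Lambda)=G_{\cdot w}(\Lambda)\,(\Lambda'-\Lambda)\,G_{s\cdot}(\Lambda').\tag{4}$$

Taking norms gives the small-gain estimate

$$\|G(\Lambda)\|\le\kappa,\quad\|\Lambda'-\Lambda\|\le\tfrac1{2\kappa}\quad\Longrightarrow\quad\|G(\Lambda')\|\le2\kappa.\tag{5}$$

**Remark 1.** A layered network with $\ell$ hidden layers and weight matrices of norm at most $\bar W$ has gain at most $\bar W+\dots+\bar W^{\ell+1}$, whatever its width. The gain can also be certified offline with quadratic constraints [4], [16]. It suffices to find a diagonal $\Gamma\succeq0$ for which

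$$\|s\|^2+\|f\|^2-\kappa^2(\|x\|^2+\|w\|^2)+2(z-w)^\top\Gamma(s-z+w)$$

is a nonpositive quadratic form in $(x,z,w)$, where $s=Az+Bx$ and $f=Cz+Dx$.

## III. A Chi-Squared Neural Network Detector

Let $J=f'(\theta)$. If $f$ were affine, the residual would be $\delta+v-J\mathcal V$. Its covariance and the normalized fault size are

$$\Sigma=\sigma^2(I+JJ^\top),\qquad\lambda(\theta,\delta)=\|\delta\|_\Sigma,\tag{6}$$

where $\|x\|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$. For $g\sim\mathcal N(0,I_p)$, put

$$Q(t,\lambda)=\Pr[\|\lambda e_1+g\|>t].$$

The linear chi-squared detector with threshold $\alpha>0$ alarms with probability $Q(\sqrt\alpha,\lambda)$. Our goal is to reproduce this curve.

The ordinary residual $y-f(\mathcal Y)$ fails because each neuron adds a bias of order $\sigma^2$, and these biases accumulate. We first define a detector that cancels them and derive its performance from an expansion of the prediction. Section IV proves the expansion.

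### A. Detector Definition

**Definition 1.** Let $\psi$ be analytic. Draw $\mathcal V'\sim\mathcal N(0,\sigma^2I_n)$ independently of the data and compute

$$\hat y=\operatorname{Re}f(\mathcal Y+i\mathcal V'),\quad\hat J=\operatorname{Re}f'(\mathcal Y+i\mathcal V'),\quad\hat\Sigma=\sigma^2(I+\hat J\hat J^\top).\tag{7}$$

Raise an alarm if $\|y-\hat y\|_{\hat\Sigma}^2>\alpha$, or if a pre-activation leaves the complex domain of $\psi$.

This takes one forward pass and $p$ backward passes in complex arithmetic. The constants below enter only the analysis.

**Assumption 1.** The activation is real on $\mathbb R$ and holomorphic near the strip $|\operatorname{Im}s|\le r$, with $|\psi''|\le M$ on that strip. With $\Lambda(x)=\operatorname{diag}\psi'(s(x))$, we have $\|G(\Lambda(\theta))\|\le\kappa$ and $2\kappa Mr\le1$.

The gain is needed only at the true operating point. A tanh network of gain at most $\kappa$, where $\kappa\ge1$, satisfies the assumption at every $\theta$ with $M=4$ and $r=1/(8\kappa)$. Define

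$$\eta=8\sqrt{2p}\,M\kappa^3\sigma,\qquad\epsilon=2m\exp\Big(-\frac{r^2}{16\kappa^2\sigma^2}\Big).\tag{8}$$

Theorem 2 will show that, for every $u>0$, with probability at least $1-4e^{-u}-\epsilon$,

$$\|\hat y-f(\theta)-J\mathcal V\|\le2u\eta\sigma,\qquad\|\hat J-J\|_F\le\sqrt{2u}\,\eta.\tag{9}$$

**Theorem 1.** *Let Assumption 1 hold. For any $\delta$ and $u>0$, put $\lambda=\lambda(\theta,\delta)$ and $h=\eta(2u+\sqrt{2\alpha u})$. The detector of Definition 1 satisfies*

$$Q(\sqrt\alpha+h,\lambda)-4e^{-u}-\epsilon\ \le\ P(\theta,\delta)\ \le\ Q(\sqrt\alpha-h,\lambda)+4e^{-u}+\epsilon.\tag{10}$$

*In particular, if $\eta\le1/e$, then*

$$|P(\theta,\delta)-Q(\sqrt\alpha,\lambda)|\le(6+\sqrt{2\alpha})\,\eta\log(1/\eta)+\epsilon.\tag{11}$$

*Proof.* Let $\Sigma_j=\sigma^2(I+J_jJ_j^\top)$ for real matrices $J_1,J_2$. For every vector $a$,

$$\|(a,J_2^\top a)\|\le(1+\|J_1-J_2\|)\,\|(a,J_1^\top a)\|.$$

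Thus $\Sigma_2\preceq(1+\|J_1-J_2\|)^2\Sigma_1$, and

$$\|x\|_{\Sigma_1}\le(1+\|J_1-J_2\|)\|x\|_{\Sigma_2},\qquad\|x\|_{\Sigma_j}\le\|x\|/\sigma.\tag{12}$$

Set $T=\|y-\hat y\|_{\hat\Sigma}$ and $T^*=\|\delta+v-J\mathcal V\|_\Sigma$, so that $\Pr[T^*>t]=Q(t,\lambda)$. On the event (9), inequality (12) gives

$$T\le(1+\sqrt{2u}\,\eta)T^*+2u\eta,\qquad T^*\le(1+\sqrt{2u}\,\eta)T+2u\eta.$$

On that event, $T^*\le\sqrt\alpha-h$ therefore implies no alarm, and no alarm implies $T^*\le\sqrt\alpha+h$. This proves (10).

The law of $T^*$ is a Poisson mixture of central chi laws, each with density below one. Hence $Q(\cdot,\lambda)$ is 1-Lipschitz. Taking $u=\log(1/\eta)$ gives (11). ∎

**Remark 2.** To tune to a false alarm rate $\mathcal A$, take $\alpha$ to be the upper $\mathcal A$-quantile of $\chi_p^2$. Given $\kappa$, neither the window length nor the depth appears in (11). The error is $O(\sigma\log(1/\sigma))$ whenever $\log m\le r^2/(32\kappa^2\sigma^2)$.

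## IV. Distribution of the Prediction

Assumption 1 holds throughout this section, and $K=2\kappa$. Let $\mathcal K$ be the set of $x\in\mathbb C^n$ for which, evaluating the neurons in order,

$$|s_j(x)-s_j(\theta)|\le r,\qquad j=1,\dots,m.$$

The network is holomorphic near $\mathcal K$. This set constrains each neuron separately, so it can contain inputs very far from $\theta$ in Euclidean norm.

**Lemma 1.** *For $x\in\mathcal K$ we have $\|G(\Lambda(x))\|\le K$. Every scalar coordinate $g$ of $(s,f)$ satisfies*

$$\|\nabla g(x)\|\le K,\qquad\|\nabla^2g(x)\|_F\le MK^3.$$

*Proof.* Since $\|\Lambda(x)-\Lambda(\theta)\|\le Mr\le1/(2\kappa)$, the first claim follows from (5). By the chain rule, the Jacobian of $(s,f)$ is $G_{\cdot x}(\Lambda(x))$, which bounds the gradient. Differentiating this Jacobian with (4) gives

$$\nabla^2g=G_{sx}^\top\operatorname{diag}\big(a_j\psi''(s_j)\big)G_{sx},$$

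where $a$ is the row of $G_{\cdot w}$ belonging to $g$. The diagonal factor has Frobenius norm at most $M\|a\|\le MK$. Each outer factor has spectral norm at most $K$. ∎

We also use a standard martingale inequality, whose proof follows Pinelis [17].

**Lemma 2.** *Let $(Z_t)_{0\le t\le1}$ be a continuous martingale in a Euclidean space, with $Z_0=0$. Suppose the quadratic variations of its coordinates sum to at most $V$. Then*

$$\Pr\big[\sup_t\|Z_t\|\ge a\big]\le2e^{-a^2/(2V)}.$$

*Proof.* The Hessian of $x\mapsto\cosh(\mu\|x\|)$ is at most $\mu^2\cosh(\mu\|x\|)I$. Let $V_t$ be the total quadratic variation. By Itô's formula, $\cosh(\mu\|Z_t\|)e^{-\mu^2V_t/2}$ is a nonnegative supermartingale. Apply the maximal inequality with $\mu=a/V$. ∎

**Theorem 2.** *For every $u>0$, with probability at least $1-4e^{-u}-\epsilon$, we have $\mathcal Y+i\mathcal V'\in\mathcal K$ and both bounds in (9) hold.*

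*Proof.* Let $W,W'$ be independent standard Brownian motions in $\mathbb R^n$, and set

$$X_t=\theta+\sigma(W_t+iW_t').$$

We may take $X_1=\mathcal Y+i\mathcal V'$. Let $\tau$ be the first time at which $|s_j(X_t)-s_j(\theta)|=r$ for some $j$.

Let $g$ be holomorphic near $\mathcal K$. The second-order terms in Itô's formula cancel because $1+i^2=0$. Hence, up to time $\tau$,

$$dg(X_t)=\sigma\nabla g(X_t)^\top(dW_t+i\,dW_t').$$

The real and imaginary parts each accumulate quadratic variation at rate $\sigma^2\|\nabla g\|^2$. We apply this three times.

*Neurons.* By Lemma 1, the martingale $s_j(X_{t\wedge\tau})-s_j(\theta)$ has total quadratic variation at most $2\sigma^2K^2$. Lemma 2 and a union bound give

$$\Pr[\tau\le1]\le2m\,e^{-r^2/(4\sigma^2K^2)}=\epsilon.$$

*Jacobian.* The matrix martingale $f'(X_{t\wedge\tau})-J$ has total quadratic variation at most

$$2\sigma^2\sum_{l=1}^p\sup_{\mathcal K}\|\nabla^2f_l\|_F^2\le2p\sigma^2M^2K^6=\eta^2.$$

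Let $\tau'$ be the first time its Frobenius norm reaches $\sqrt{2u}\,\eta$. Lemma 2 gives $\Pr[\tau'\le1]\le2e^{-u}$.

*Remainder.* Let $R(x)=f(x)-f(\theta)-J(x-\theta)$, whose Jacobian is $f'(x)-J$. The martingale $\operatorname{Re}R(X_{t\wedge\tau\wedge\tau'})$ has total quadratic variation at most $2u\eta^2\sigma^2$. Its norm therefore reaches $2u\eta\sigma$ with probability at most $2e^{-u}$.

Outside these three events, no stopping occurs by time one. Since $J$ is real, $\operatorname{Re}R(X_1)=\hat y-f(\theta)-J\mathcal V$ and $\hat J-J=\operatorname{Re}(f'(X_1)-J)$. This gives (9). ∎

The linear contribution $iJ\mathcal V'$ of the artificial noise is purely imaginary. The correction therefore adds no variance at first order.

### A. Application to Optimal Sensitivity

The next result shows, for each individual network, that no detector has an appreciably better worst-case detection curve.

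**Proposition 1.** *Let $0<\lambda<r/(K\sigma)$. For any detector with $P(\theta,0)\le Q(\sqrt\alpha,0)$, there are $\theta'$ and $\delta$ such that*

$$\|\theta'-\theta\|\le\lambda\sigma,\qquad\lambda(\theta',\delta)\ge\lambda-2\eta\lambda^2,\qquad P(\theta',\delta)\le Q(\sqrt\alpha,\lambda).$$

*Proof.* The matrix

$$U=\begin{bmatrix}-J^\top\\I\end{bmatrix}(I+JJ^\top)^{-1/2}$$

has orthonormal columns. Shift the mean $(\theta,f(\theta))$ of $(\mathcal Y,y)$ by $\sigma Ua$, with $a$ uniform on the sphere of radius $\lambda$ in $\mathbb R^p$. The likelihood ratio of this mixture increases with $\|U^\top(\mathcal Y-\theta,\ y-f(\theta))\|$. By the Neyman–Pearson lemma, the average alarm probability is at most $Q(\sqrt\alpha,\lambda)$. Fix an $a$ for which this bound holds.

Write $\sigma Ua=(a_1,a_2)$. The shifted law is (1) with

$$\theta'=\theta+a_1,\qquad\delta=a_2-Ja_1-R(\theta')=\Sigma^{1/2}a-R(\theta').$$

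Since $K\|a_1\|<r$, the segment from $\theta$ to $\theta'$ stays in $\mathcal K$. Lemma 1 gives $\|f'(\theta')-J\|\le\eta\lambda$ and $\|R(\theta')\|\le\eta\lambda^2\sigma$. By (12),

$$\lambda(\theta',\delta)\ge\frac{\lambda}{1+\eta\lambda}-\eta\lambda^2\ge\lambda-2\eta\lambda^2.\qquad∎$$

## V. Limits of Detection

We now drop analyticity. Let $\psi$ have slopes in $[0,1]$, and let $\psi''$ be a finite signed measure. For $\omega>0$ define

$$F(\nu)=\int e^{i\nu s}\psi''(ds),\qquad\gamma(\omega)=\frac1{3\pi\omega}\left|\int_0^\infty\frac{t^3e^{-t}}{(1+t)^2}F(\omega(1+t))\,dt\right|.\tag{13}$$

For $n\ge m$, the following network has one hidden layer and gain at most 2:

$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m\psi(x_j)\,e_1.\tag{14}$$

**Theorem 3.** *Consider any detector for (14) with false alarm rate at most $\mathcal A$. For every $\omega>0$ there are $\theta$ and $\delta$ with $\|\delta\|=\sqrt m\,\gamma(\omega)$ and*

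$$P(\theta,\delta)\le\mathcal A+\sqrt m\,e^{-\sigma^2\omega^2/2}+\frac1{\sigma\omega}.\tag{15}$$

*Proof.* We construct two priors that the noise makes nearly indistinguishable, but under which $\psi$ has different means. Let

$$q(x)=\frac{2\omega}\pi\frac{e^{i\omega x}}{(1-i\omega x)^4}=\frac\omega{3\pi}\int_0^\infty t^3e^{-t}e^{i\omega(1+t)x}\,dt.$$

Then $|q|$ is a probability density with second moment $\omega^{-2}$. Also $q=H''$, where

$$H(x)=-\frac1{3\pi\omega}\int_0^\infty\frac{t^3e^{-t}}{(1+t)^2}e^{i\omega(1+t)x}\,dt.$$

Both $H$ and $H'$ vanish at $\pm\infty$, so $\int q=0$ and $H'=O(|x|^{-3})$. Integrating by parts twice gives $|\int\psi q|=\gamma(\omega)$.

Choose $\varphi$ so that $e^{i\varphi}\int\psi q=\gamma(\omega)$, and set

$$\pi_0=|q|,\qquad\pi_1=|q|+\operatorname{Re}(e^{i\varphi}q).$$

These are probability densities with $\pi_1\le2\pi_0$ and $\int\psi\,(\pi_1-\pi_0)=\gamma(\omega)$.

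Let $g_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The function $q$ is holomorphic in the upper half-plane, with $|q(x+it)|\le e^{-\omega t}|q(x)|$. Also $|g_\sigma(x-it)|=e^{t^2/(2\sigma^2)}g_\sigma(x)$. Shifting the convolution contour to height $t=\sigma^2\omega$ gives the pointwise bound

$$|q*g_\sigma|\le e^{-\sigma^2\omega^2/2}\,(\pi_0*g_\sigma).$$

The chi-squared divergence of $\pi_1*g_\sigma$ from $\pi_0*g_\sigma$ is thus at most $e^{-\sigma^2\omega^2}$, and so is the Kullback–Leibler divergence. By Pinsker's inequality, their $m$-fold products are within $\sqrt m\,e^{-\sigma^2\omega^2/2}$ in total variation.

Now compare two experiments, setting $\theta_j=0$ for $j>m$ in both.

1. Draw $\theta_1,\dots,\theta_m$ independently from $\pi_0$, and let $\delta=0$.
2. Draw them independently from $\pi_1$, and let $\delta=-\sqrt m\,\gamma(\omega)e_1$.

The vector $f(\theta)+\delta$ has the same mean $\mu$ in both experiments. Since $\psi$ is 1-Lipschitz, its standard deviations are at most $1/\omega$ and $\sqrt2/\omega$, respectively.

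In either experiment, replacing $y$ by $\mu+v$ changes the joint law of $(\mathcal Y,y)$ by at most $\mathbb E\|f(\theta)+\delta-\mu\|/(\sqrt{2\pi}\sigma)$ in total variation. The two changes sum to less than $1/(\sigma\omega)$. After the replacement, $y$ is independent of $\mathcal Y$ and has the same law in both experiments.

The average alarm probability in the first experiment is at most $\mathcal A$. In the second it is therefore at most the right side of (15). Some $\theta$ does not exceed this average. ∎

Fix $p$, $\alpha>0$ and $\kappa\ge2$. Let $\sigma\to0$ and $m=m(\sigma)\to\infty$. Consider all networks with activation $\psi$, at most $m$ neurons, gain at most $\kappa$, and any window length. We say that *chi-squared performance is attainable* if each of them can be given a detector such that

$$\sup_{f,\theta,\delta}\big|P(\theta,\delta)-Q(\sqrt\alpha,\lambda(\theta,\delta))\big|\longrightarrow0.$$

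**Theorem 4.** *Suppose $F(\nu)\sim c_0\nu^{1-\beta}e^{-\rho\nu}$ as $\nu\to+\infty$, with $c_0\in\mathbb C\setminus\{0\}$ and $\beta\in\mathbb R$.*

1. *If $\rho>0$, there is $c=c(\psi,\kappa)>0$ such that chi-squared performance is attainable when $\sigma^2\log m\le c$. It is not attainable when $\liminf\sigma^2\log m>4\rho^2$.*
2. *If $\rho=0$ and $\beta>1$, it is attainable if and only if*
$$m=o\big(\sigma^{2-2\beta}\log^\beta(1/\sigma)\big).\tag{16}$$

*Proof.* Substituting the asymptotic form of $F$ in (13) gives, as $\omega\to\infty$,

$$\gamma(\omega)\asymp\omega^{-\beta-4}e^{-\rho\omega}\quad(\rho>0),\qquad\gamma(\omega)\asymp\omega^{-\beta}\quad(\rho=0).$$

The function $Q(\sqrt\alpha,\cdot)$ is strictly increasing, and $\lambda\ge\|\delta\|/(\sigma\sqrt{1+\kappa^2})$. To disprove attainability, it therefore suffices to make the last two terms of (15) vanish while $\sqrt m\,\gamma(\omega)/\sigma$ stays away from zero.

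*Part 1.* By Fourier inversion, $\psi''$ is holomorphic for $|\operatorname{Im}s|<\rho$ and bounded for $|\operatorname{Im}s|\le\rho/2$. Assumption 1 thus holds at every $\theta$ with fixed $M$ and $r$. Theorem 1 gives attainability with $c=r^2/(32\kappa^2)$.

For the converse, take $\omega=(1+a)\sqrt{\log m}/\sigma$ with $a>0$ small. The last two terms of (15) vanish, and eventually $\rho\omega\le(\frac12-a')\log m$ for some $a'>0$. Hence $\sqrt m\,\gamma(\omega)$ grows at least as a positive power of $m$.

*Part 2, necessity.* Put $L=\log(1/\sigma)$. If (16) fails, then along a subsequence the class contains (14) with $m'\asymp\sigma^{2-2\beta}L^\beta$ neurons. Take $\omega=\sqrt{2\log m'}/\sigma\asymp\sqrt L/\sigma$. The last two terms of (15) vanish, and $\sqrt{m'}\,\gamma(\omega)\asymp\sigma$.

*Part 2, sufficiency.* We apply Fourier truncation, used for general functionals in [18], to the activation alone. For real $s$, define

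$$\psi_\omega(s)=\psi(s)+\frac1{2\pi}\int_{|\nu|>\omega}\frac{F(\nu)}{\nu^2}e^{-i\nu s}\,d\nu.$$

Then $\psi_\omega''(s)=\frac1{2\pi}\int_{|\nu|\le\omega}F(\nu)e^{-i\nu s}d\nu$, so $\psi_\omega$ extends to an entire function that is real on $\mathbb R$. On the real line,

$$\|\psi_\omega-\psi\|_\infty=O(\omega^{-\beta}),\qquad\|\psi_\omega'-\psi'\|_\infty=O(\omega^{1-\beta}).\tag{17}$$

In particular, $\psi'$ is uniformly continuous. With $a=\frac14\min(\beta-1,1)$, we have $|\psi_\omega''|\le M=O(\omega^{1-2a}e^{\omega r})$ on the strip $|\operatorname{Im}s|\le r$.

Choose $r=c_1\sigma\sqrt L$ and $\omega=aL/r\asymp\sqrt L/\sigma$. Then $M=O(\sigma^{a-1}\sqrt L)$, so $Mr\to0$ and $M\sigma\to0$.

Let $f_\omega$ be the network with the weights of $f$ and activation $\psi_\omega$. Its slopes are within $o(1)$ of $[0,1]$. By (5), it satisfies Assumption 1 at every $\theta$ with $2\kappa$ in place of $\kappa$. Its error parameters obey $\eta\to0$ and

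$$\epsilon\le2m\,e^{-c_1^2L/(64\kappa^2)}\to0,$$

provided the constant $c_1$ is large enough. We use the detector of Definition 1 for $f_\omega$.

It remains to compare the two networks at $\theta$. Their post-activations differ by

$$z_\omega-z=\Lambda(s_\omega-s)+(\psi_\omega-\psi)(s_\omega),$$

where $\Lambda$ contains secant slopes of $\psi$. The gain bound, (16) and (17) give

$$\|(s_\omega-s,\ f_\omega-f)\|=O(\sqrt m\,\omega^{-\beta})=o(\sigma).$$

The slope matrices of the two networks therefore differ by $o(1)$, and by (4) so do their Jacobians. The fault relative to $f_\omega$ is $\delta+o(\sigma)$. By (12), its normalized size is $(1+o(1))\lambda(\theta,\delta)+o(1)$, uniformly in $f,\theta,\delta$. Since $Q(\sqrt\alpha,\cdot)$ is continuous and tends to one at infinity, Theorem 1 completes the proof. ∎

## VI. Examples

The following examples are analytical.

### A. Three Detectors for One Network

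Take (14) with $\psi=\tanh$, $p=1$, $n=m$ and $\theta=(1,\dots,1)$. Let $\sigma\to0$ and $m\to\infty$.

The ordinary prediction $f(\mathcal Y)$ fluctuates by $O(\sigma)$, but has bias

$$\sqrt m\,\big(\tfrac12\psi''(1)\sigma^2+O(\sigma^4)\big).$$

With a linearized covariance and a chi-squared threshold, its false alarm probability tends to one when $m\sigma^2\to\infty$.

Next, propagate confidence intervals of fixed level, following the approach of [3]. Even the exact prediction set contains $f(\theta)\pm c\sigma\sqrt m$ with probability tending to one, for some $c>0$. The resulting detector misses faults of size $o(\sigma\sqrt m)$.

Definition 1 attains the prescribed false alarm rate asymptotically and detects faults at scale $\sigma$, for all $m\le\exp(c/\sigma^2)$.

### B. Common Activations

The transforms in (13) are as follows.

| Activation | $F(\nu)$ | Parameters |
|---|---|---|
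| tanh | $-i\pi\nu^2/\sinh(\pi\nu/2)$ | $\rho=\pi/2$ |
| sigmoid | $-i\pi\nu^2/\sinh(\pi\nu)$ | $\rho=\pi$ |
| softplus | $\pi\nu/\sinh(\pi\nu)$ | $\rho=\pi$ |
| ELU | $1/(1+i\nu)$ | $\rho=0,\ \beta=2$ |
| ReLU | $1$ | $\rho=0,\ \beta=1$ |

Theorem 4 covers the first four rows. For ReLU, $\gamma(\omega)$ is a constant multiple of $1/\omega$. Take $\omega=\sqrt{2\log m}/\sigma$ in Theorem 3. At every noise level, every detector for (14) then has a fault of size $c\sigma\sqrt{m/\log m}$ on which it alarms with probability at most

$$\mathcal A+m^{-1/2}+(2\log m)^{-1/2}.$$

This size is sharp up to the factor $\sqrt{\log m}$. Indeed, any network (2) depends only on an orthogonal projection of $x$ of rank at most $m+p$. If its gain is at most $\kappa$, then $\mathbb E\|f(\mathcal Y)-f(\theta)\|\le\kappa\sigma\sqrt{m+p}$. A threshold on the ordinary residual therefore detects faults of that order.

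## VII. Conclusion

For analytic networks of bounded gain, imaginary noise restores the residual distribution of the linear theory. It gives asymptotically exact tuning and optimal sensitivity up to a network size exponential in $1/\sigma^2$. Finite smoothness lowers this size to a polynomial. For the ReLU estimators of [3], a nearly square-root loss of sensitivity is unavoidable in the worst case.

These results assume a known noise law, and optimality is among detectors that use the same measurement window. The error bounds are informative when the noise is small relative to the gain. The two constants in the exponential threshold do not match, and the exact constant for deep networks remains open.

## Appendix: Non-Gaussian Sensor Noise

Linear detectors can be tuned under a known non-Gaussian noise law [19]. We show that the same is true for deep networks. The moment cancellation used below is the one underlying Appell polynomials [20].

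Suppose all scalar sensor noises are independent, have known laws and zero mean, and are bounded in magnitude by $\sigma\le1/2$. Let Assumption 1 hold, and put $L=\lceil5\log(mn/\sigma)\rceil$. Constants depend only on $p,r,M,\kappa$.

**Theorem 5.** *There is $c>0$ such that, if $\sigma L^2\le c$, then $\lceil\sigma^{-2}\rceil$ complex evaluations of $f$ and one of $f'$ give estimates satisfying*

$$\|\hat y-f(\theta)-J\mathcal V\|=O(\sigma^2L^4),\qquad\|\hat J-J\|=O(\sigma L^2)\tag{18}$$

*with probability $1-O(\sigma)$.*

*Suppose also that $v/\sigma$ has a bounded density. Alarm when $\|y-\hat y\|$ exceeds the upper $\mathcal A$-quantile of $\|\tilde v-\hat J\tilde{\mathcal V}\|$ given $\hat J$, where tildes denote fresh copies of the noise. Then $P(\theta,0)=\mathcal A+O(\sigma L^4)$, with a constant that also depends on the density bound.*

*Proof. Artificial noise.* Consider one scalar noise $\sigma\xi$. For complex $|t|\le1$ we have $|\mathbb Ee^{t\xi}-1|\le e-2<3/4$. By Cauchy's estimates,

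$$\frac1{\mathbb Ee^{t\xi}}=\sum_{k\ge0}\frac{c_kt^k}{k!},\qquad c_0=1,\quad c_1=0,\quad|c_k|\le4\,k!.$$

Let $w=4L\sigma e^{i\varphi}$, where $\varphi$ is independent of $\xi$ with density

$$\frac1{2\pi}\Big(1+2\sum_{k=2}^Lc_k(4L)^{-k}\cos k\varphi\Big).$$

This is positive because $8\sum_{k\ge2}4^{-k}<1$. It gives $\mathbb E(w/\sigma)^k=c_k$ for $k\le L$. Thus $\zeta=\sigma\xi+w$ satisfies $\mathbb E\zeta^k=0$ for $1\le k\le L$, and $|\zeta|\le a:=5L\sigma$. For $g$ holomorphic near the disc $|t|\le2a$, Taylor expansion gives

$$|\mathbb Eg(\zeta)-g(0)|\le2^{-L}\sup_{|t|\le2a}|g(t)-g(0)|.\tag{19}$$

Make this construction independently for all $n$ input coordinates.

*Coordinate increments.* Put $r_1=17KaL$, and take $c$ small enough that $r_1+2Ka<r$ and $K^2Ma<1/2$. Suppose $\max_j|s_j(x)-s_j(\theta)|\le r_1$. Lemma 1 then gives $x+te_i\in\mathcal K$ for $|t|\le2a$.

For $|t_i|\le a$, let column $i$ of $\Delta$ be the increment of $(s,f)$ from $x$ to $x+t_ie_i$. Expanding each activation to first order gives

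$$\Delta=G_{\cdot x}(\Lambda(x))\operatorname{diag}(t_i)+G_{\cdot w}(\Lambda(x))E,\qquad|E_{ji}|\le\tfrac M2|\Delta_{ji}|^2.$$

Every absolute row and column sum of $E$ is at most $\frac M2\|\Delta\|^2$, so the same bound holds for $\|E\|$. Hence

$$\|\Delta\|\le Ka+\tfrac{KM}2\|\Delta\|^2.$$

This excludes $\|\Delta\|=2Ka$. Scaling all $t_i$ continuously from zero shows that $\|\Delta\|<2Ka$.

By (4), $\|f'(x)-J\|\le K^2Mr_1$. The corresponding increment matrix of the remainder $R$ is $(f'(x)-J)\operatorname{diag}(t_i)+G_{fw}E$, which therefore has norm $O(ar_1)$. Since the $t_i$ are arbitrary,

$$\sum_{i=1}^n\sup_{|t|\le a}|g(x+te_i)-g(x)|^2\le H^2,\tag{20}$$

with $H=2Ka$ for a coordinate $g$ of $s$, and $H=O(ar_1)$ for a coordinate of $R$.

*Random exposure.* Starting from $\theta$, add the terms $\zeta_ie_i$ in a uniformly random order. Stop if some pre-activation has moved by more than $r_1$. By (20), the $l$-th increment of $g$ is bounded by $H$ and has conditional second moment at most $H^2/(n-l+1)$. By (19), its conditional mean is $O(a2^{-L})$. The conditional variances thus sum to at most $H^2L$, and the total drift is $O(a\sigma^3)$.

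Freedman's inequality [21] states that a real martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $V$, reaches magnitude $t$ with probability at most $2e^{-t^2/(2V+2bt)}$. Apply it to the centered real and imaginary parts, with $b=2H$ and $t=5HL$. With probability at least $1-4(m+p)e^{-L}$, every $g$ moves by at most $8HL+O(a\sigma^3)$, up to and including the stopping step.

For pre-activations this bound is below $r_1$, so no stopping occurs. Therefore

$$\|R(\theta+\zeta)\|=O(ar_1L)=O(\sigma^2L^4),\qquad\|f'(\theta+\zeta)-J\|=O(\sigma L^2).$$

*Averaging.* Let $\hat y$ be the average of $\operatorname{Re}f(\mathcal Y+w)$ over $\lceil\sigma^{-2}\rceil$ independent artificial noise vectors. Let $\hat J=\operatorname{Re}f'(\mathcal Y+w)$ for the first of them. By a union bound, the preceding estimates hold for all copies with probability $1-O(\sigma)$. Since $\mathbb Ew=0$, Hoeffding's inequality bounds the average of $J\operatorname{Re}w$ by $O(\sigma^2L^{3/2})$ with probability $1-O(\sigma)$. This proves (18).

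*Tuning.* The area of any sphere inside $[-1,1]^p$ is at most the surface area of that cube. Hence $\|v-J\mathcal V\|/\sigma$ has a bounded density. On the event (18), Hoeffding's inequality gives $\|(\hat J-J)\tilde{\mathcal V}\|=O(\sigma^2L^{5/2})$ with conditional probability $1-O(\sigma)$.

The conditional distribution function used for the threshold is thus uniformly within $O(\sigma L^4)$ of that of $\|v-J\mathcal V\|$. The threshold lies between two deterministic upper quantiles of the latter law, at levels $\mathcal A\pm O(\sigma L^4)$. The first bound in (18) and the density bound now give $P(\theta,0)=\mathcal A+O(\sigma L^4)$. ∎
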